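# Score-Repellent Monte Carlo without the ODE Method: A Direct Proof of Almost Sure Convergence and the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Repellent Monte Carlo (SRMC) tilts the target of a Markov kernel by a running average of past scores. Hu et al. (2026a) derive its almost sure convergence and a joint central limit theorem (CLT) from general stochastic approximation theory. We give a short, self-contained proof that needs no ODE, no stochastic approximation limit theorem and no martingale CLT. After a Poisson correction, one scalar recursion controls both the mean squared error and the distance to the Gaussian characteristic function. We also find that the original hypotheses, being uniform over all tilts, cannot be met when the repellence is positive. Our argument is therefore formulated to apply under satisfiable local hypotheses as well, where it covers a clipped sampler and the bounded trajectories of the original one. An example shows that local hypotheses alone do not imply boundedness.

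## 1. Introduction

A sampler can lower its variance by avoiding regions it has already visited. On finite spaces, self-repellent random walks achieve this with visit counts (Doshi et al., 2023). SRMC replaces the counts by a $d$-dimensional average of scores (Hu et al., 2026a). Its main guarantee, Theorem 3.3 of that paper, states that this average and the Monte Carlo estimator converge almost surely and are jointly asymptotically normal.

The existing proof has two layers. The first studies a mean-field ODE, identifies its scaling limit by Laplace approximation, and bounds its Jacobian and the Jacobian's derivative globally. The second invokes the stochastic approximation (SA) theory of Borkar et al. (2025), whose CLT rests on fourth-moment stability and a functional CLT. A recent extension to weighted tilts adopts the same framework (Hu et al., 2026b). The general CLT of Fort (2015) takes convergence as an input.

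A more elementary line of work supplies our tools. The decomposition of Markovian noise by Poisson's equation is due to Métivier and Priouret (see Benveniste et al., 1990). Absorbing the corrector into an iterate or a test function is the perturbation method of Kushner and Yin (2003); Haque and Maguluri (2024) and Liu et al. (2026) use related drift arguments. We solve Poisson's equation with the potential kernel of Nummelin (1984) and Glynn and Meyn (1996). Regularity in the parameter is studied by Andrieu et al. (2005), and Fort (2015) uses a second Poisson equation for the conditional covariance. For martingale noise, Fabian (1968) proved asymptotic normality by a recursion for characteristic functions.

This raises a concrete question:

*Does SRMC have enough structure for these tools to prove its limit theorem directly?*

Two features suffice. Each update is a convex combination, so moment bounds pass immediately from the samples to the iterates. The inequality $\xi e^{-\alpha\xi}\le\xi$ then makes the mean field point inward, a property that Hu et al. (2026a) obtain from convexity of the log-partition function.

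Our contributions are the following:

- We prove the theorem directly, without assuming bounded iterates (Appendix A). The limit theorems we import are convergence of $L^2$-bounded martingales and Lévy's continuity theorem.
- We drop the assumption on the asymptotic Hessian, and the core argument needs only a geometric drift condition.
- We show that the original uniformity assumption cannot hold for positive repellence, and determine what survives when it is localized. The localization (Appendix B) is not needed for the proof.

## 2. Score-Repellent Monte Carlo

Let $\pi\propto e^{-U}$ be a twice-differentiable density on $\mathcal X=\mathbb R^d$, with score $s=-\nabla U$. Write $\pi(\phi)=\int\phi\,d\pi$. Given a repellence strength $\alpha\ge0$, define
$$
\pi_\theta(x)=Z_\theta^{-1}\pi(x)e^{-\alpha\theta^\top s(x)},\qquad Z_\theta=\pi\big(e^{-\alpha\theta^\top s}\big).
$$
A base sampler assigns a Markov kernel to each target, and $P_\theta$ is the kernel assigned to $\pi_\theta$. In particular, $P_\theta=P_0$ when $\alpha=0$.

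Let $f:\mathcal X\to\mathbb R^m$ and $\mu=\pi(f)$. From arbitrary fixed initial values, SRMC draws $X_{n+1}\sim P_{\theta_n}(X_n,\cdot)$ and updates $\vartheta_n=(\theta_n,\mu_n)$ by
$$
\vartheta_{n+1}=(1-\gamma_{n+1})\vartheta_n+\gamma_{n+1}\big(s(X_{n+1}),f(X_{n+1})\big),\qquad \gamma_n=(n+1)^{-\rho},\quad\rho\in(\tfrac12,1]. \tag{1}
$$
Put $\vartheta^\star=(0,\mu)$ and $\Delta=(s,f-\mu)$. The mean field is $h(\vartheta)=\pi_\theta(\Delta)-(\vartheta-\vartheta^\star)$.

## 3. Theoretical Analysis

We write $\|\cdot\|_{\rm TV}$ for the total mass of the variation measure, and $R_\theta=\sum_{k\ge0}2^{-k-1}P_\theta^k$ for the resolvent. The first two assumptions are those of Hu et al. (2026a), without their condition on the asymptotic Hessian.

**Assumption 1 (Target).** The score is Lipschitz, and $U(x)\ge c|x|^p$ for all large $|x|$, where $c>0$ and $p>1$.

**Assumption 2 (Uniform drift and kernel Lipschitzness).** Each $P_\theta$ preserves $\pi_\theta$ and is geometrically ergodic:
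$$\|P_\theta^k(x,\cdot)-\pi_\theta\|_{\rm TV}\le M_\theta(x)\varrho_\theta^k,$$
with $\varrho_\theta<1$ and $M_\theta$ finite and $\pi_\theta$-integrable. There are functions $V\ge0$, $W\ge1$, $0\le g\le1$, a probability measure $\nu$ and constants $b,b_d>0$ such that, for all $\theta,\theta',x$,
$$
P_\theta e^V\le e^{V-W+bg},\qquad R_\theta(x,\cdot)\ge g(x)\nu(\cdot), \tag{2}
$$
$$
\sup_{|\phi|\le G}|(P_\theta-P_{\theta'})\phi|\le\frac{b_d|\theta-\theta'|}{1+|\theta|+|\theta'|}\,G,\qquad G\in\{1+V,\,1+V^2\}. \tag{3}
$$

**Remark 3.1 (On the test function).** Integrability of $f$ is not enough for the theorem. For independent sampling with $\alpha=0$, the noise covariance is infinite unless $f\in L^2(\pi)$. The original proof assumes $|f|\le C(1+|x|^q)$ with $q<p$ (Hu et al., 2026a, Appendix C.5). We allow any polynomial growth.

**Lemma 3.2 (Properties of the tilt).** *Under Assumption 1, $Z_\theta<\infty$ for every $\theta$, and $\pi(s)=0$. Moreover:*

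1. *$\theta^\top\pi_\theta(s)\le0$ for every $\theta$.*
2. *For $\phi\in L^2(\pi)$, $\ \pi_\theta(\phi)=\pi(\phi)-\alpha\operatorname{Cov}_\pi(\phi,s)\theta+O(|\theta|^2)$ as $\theta\to0$.*

Let $(\tilde X_k)$ be a stationary chain with kernel $P_0$. Define
$$
\Sigma_\Delta=\lim_{N\to\infty}\frac1N\operatorname{Cov}\Big(\sum_{k=1}^N\Delta(\tilde X_k)\Big),\qquad
A^\star=\begin{bmatrix}-I_d-\alpha\operatorname{Cov}_\pi(s,s)&0\\-\alpha\operatorname{Cov}_\pi(f,s)&-I_m\end{bmatrix},
$$
and $B=A^\star+\frac12 1_{\rho=1}I$. Existence of the limit is part of the proof.

**Theorem 3.3 (Almost sure convergence and CLT; Hu et al., 2026a).** *Let Assumptions 1 and 2 hold, and let $f$ have polynomial growth. Then $\vartheta^\star$ is the only zero of $h$, and*
$$
\vartheta_n\to\vartheta^\star\ \text{ a.s.},\qquad \gamma_n^{-1/2}(\vartheta_n-\vartheta^\star)\xrightarrow{\ dist.\ }\mathcal N(0,\Sigma_\vartheta),
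$$
*where $\Sigma_\vartheta\succeq0$ is the unique solution of*
$$
B\Sigma_\vartheta+\Sigma_\vartheta B^\top+\Sigma_\Delta=0. \tag{4}
$$

The theorem of Borkar et al. (2025) used in the original proof has two further standing conditions, found in (A2) of the 2023 arXiv version:
$$
V\text{ is bounded on each sublevel set of }W,\qquad |s|+|f|\le CW. \tag{5}
$$
Assumption 2 and (5) imply the following simpler hypothesis with $r=\infty$. Given $v\ge1$, call a measurable function $\phi$ *moderate* if
$$\|\phi\|_a:=\sup_x|\phi(x)|/v(x)^a<\infty\quad\text{for every }a\in(0,1].$$
For example, polynomials in $V$ are moderate when $v=e^V$.

**Assumption 3 (Geometric drift up to radius $r\in(0,\infty]$).** There are functions $v\ge1$, $0\le g\le1$ and $\ell$, a probability measure $\nu$, and constants $\lambda\in(0,1)$, $b>0$ such that $s,f,\ell$ are moderate. For all $|\theta|,|\theta'|\le r$ and all $x$, we have $\pi_\theta P_\theta=\pi_\theta$ and
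$$
P_\theta v\le\lambda v+bg,\qquad R_\theta(x,\cdot)\ge g(x)\nu(\cdot),\qquad \|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)\|_{\rm TV}\le\ell(x)|\theta-\theta'|.
$$

Let $\tau$ be the projection onto $\{|\theta|\le r\}$. SRMC *clipped at $r$* uses $P_{\tau(\theta)}$ and $\pi_{\tau(\theta)}$ in place of $P_\theta$ and $\pi_\theta$, and keeps the update (1). For $r=\infty$ it is the original algorithm.

**Theorem 3.4 (Limit theorem under geometric drift).** *Under Assumptions 1 and 3, SRMC clipped at $r\in(0,\infty]$ satisfies all conclusions of Theorem 3.3. In addition, $\mathbb E|\vartheta_n-\vartheta^\star|^2=O(\gamma_n)$.*

Appendices A.1–A.3 prove Theorem 3.4, which covers every case to which the original argument applies. Since (5) is not printed in Assumption 2, Appendix A.4 also treats the cases in which it fails.

**Remark 3.5 (On uniformity in $\theta$).** For $\alpha>0$, condition (2) would force all the measures $\pi_\theta$ to share a fixed amount of mass, which exponential tilts cannot do (Appendix A.4, Case 3). Assumption 3 with $r=\infty$ has the same defect. The proof of Theorem 3.4 does not use this contradiction, and for finite $r$ its hypotheses can be met (Appendix B.2). This is why we include the radius.

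**Proposition 3.6 (Local hypotheses and discrete spaces).** *Consider SRMC without clipping.*

1. *Let Assumption 1 hold, and let Assumption 3 hold for each finite $r$, with data depending on $r$. Then $\vartheta_n\to\vartheta^\star$ almost surely on $\{\sup_n|\theta_n|<\infty\}$. If this event has probability one, the CLT holds.*
2. *Let $\mathcal X$ be finite and $\pi(s)=0$. Both limits hold if $P_\theta$ preserves $\pi_\theta$, is irreducible, and is locally Lipschitz in $\theta$.*
3. *There is a Gaussian example in which Assumption 2 and (5) hold on every bounded set of parameters, yet $|\theta_n|\to\infty$ with positive probability.*

## 4. Concluding Remarks and Future Works

The limit theory of SRMC follows from averaging, the sign of the tilt, and two Poisson corrections. Clipping the tilt leaves the limiting covariance unchanged and requires control of the kernels on only one ball. For unclipped samplers with unbounded scores, Proposition 3.6 shows that stability must depend on how the kernel behaves at large $\theta$. We leave this question open for specific samplers such as score-repellent MALA.

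## A. Technical Details and Proofs for Section 3

### A.1. Proof of Lemma 3.2

The score grows at most linearly and $U$ grows superlinearly, so $\pi(e^{t|s|})<\infty$ for every $t$. In particular, $Z_\theta<\infty$. Both $\pi$ and $\nabla\pi=s\pi$ are integrable, so $\pi(s)=\int\nabla\pi=0$.

For part 1, put $\xi=\theta^\top s$. Then
$$Z_\theta\,\theta^\top\pi_\theta(s)=\pi(\xi e^{-\alpha\xi})\le\pi(\xi)=0.$$
For part 2, Taylor's formula and Cauchy–Schwarz give
$$\pi(\phi e^{-\alpha\xi})=\pi(\phi)-\alpha\pi(\phi s^\top)\theta+O(|\theta|^2).$$
Divide by $Z_\theta=1+O(|\theta|^2)$. ∎

### A.2. Poisson's Equation

In A.2 and A.3, Assumption 3 is in force and $P_\theta,\pi_\theta$ stand for $P_{\tau(\theta)},\pi_{\tau(\theta)}$. Since $\tau$ is 1-Lipschitz, the bounds of Assumption 3 now hold for all $\theta$. Lemma 3.2 also persists, because $\tau(\theta)$ is a positive multiple of $\theta$ and equals $\theta$ near zero.

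Call a family of functions $(\phi_\theta)$ *regular* if for each $a\in(0,1]$ there is $C_a$ such that
$$
\|\phi_\theta\|_a\le C_a,\qquad\|\phi_\theta-\phi_{\theta'}\|_a\le C_a|\theta-\theta'|^{2/3}\qquad\text{for all }\theta,\theta'.
$$
Sums and products of regular families are regular. Vectors and matrices are treated entrywise.

**Lemma A.1.** *We have $\sup_\theta\pi_\theta(v)<\infty$. If $(\phi_\theta)$ is regular, so is $(P_\theta\phi_\theta)$. For each moderate $\phi$, there is a regular family $(u_\theta)$ with*
$$u_\theta-P_\theta u_\theta=\phi-\pi_\theta(\phi).$$

*Proof.* All constants are independent of $\theta$, which we omit from $P$ and $R$ when it is fixed.

**Step 1: drift for powers of $v$.** Put $c=b/\lambda$. By Jensen's inequality and concavity,
$$
Pv^a\le(\lambda v+bg)^a\le\lambda^av^a+cg. \tag{6}
$$
Hence $P^kv^a\le\lambda^{ak}v^a+c/(1-\lambda^a)$. So $P$ and $R$ are bounded in $\|\cdot\|_a$, and $R=(2I-P)^{-1}$.

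Invariance gives $\pi_\theta(v\wedge j)\le\pi_\theta((P^kv)\wedge j)$. Letting $k\to\infty$ and then $j\to\infty$ yields $\pi_\theta(v)\le c/(1-\lambda)$. Integrating the drift inequality now shows that $\pi_\theta(g)>0$. The minorization then gives $\nu(v)<\infty$.

**Step 2: changing the parameter.** For $a\le1/3$, Hölder's inequality for the measure $|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)|$ gives
$$
|(P_\theta-P_{\theta'})\phi|\le\|\phi\|_a\big(\ell|\theta-\theta'|\big)^{2/3}\big((P_\theta+P_{\theta'})v^{3a}\big)^{1/3}\le C_a\|\phi\|_a|\theta-\theta'|^{2/3}v^{2a}. \tag{7}
$$
Since $a$ can be arbitrarily small, (6) and (7) show that $P_\theta$ preserves regularity.

**Step 3: solving the equation.** The kernel $Q(x,\cdot)=R(x,\cdot)-g(x)\nu(\cdot)$ is nonnegative, and $Q1=1-g$. Let $\Lambda=(2I-P)v^a+2c$. By (6), we have $v^a+c\le\Lambda\le(2+2c)v^a$ and
$$
Q\Lambda\le R(\Lambda-c)+c(1-g)=v^a+2c-cg\le\Lambda-(1-\lambda^a)v^a.
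$$
Thus $Q$ is a strict contraction, uniformly in $\theta$, for the equivalent norm $\sup|\phi|/\Lambda$. Consequently,
$$T_\theta\phi:=(I-Q)^{-1}R\big(\phi-\pi_\theta(\phi)\big)\quad\text{satisfies}\quad\|T_\theta\phi\|_a\le C_a\|\phi\|_a.$$
We claim that $T_\theta\phi$ is the unique moderate $u$ such that $\nu(u)=0$ and $(I-P)u-\phi$ is constant. By invariance, the constant must be $-\pi_\theta(\phi)$. The identity
$$(I-Q)u=R(I-P)u+\nu(u)g$$
then proves uniqueness. For $u=T_\theta\phi$, integrating this identity against $\pi_\theta$ gives $\nu(u)\pi_\theta(g)=0$. So $\nu(u)=0$, and cancelling $R$ proves the claim.

**Step 4: regularity of the solution.** Set $u_\theta=T_\theta\phi$. Subtracting the equations for $\theta$ and $\theta'$ and using uniqueness gives
$$u_\theta-u_{\theta'}=T_\theta(P_\theta-P_{\theta'})u_{\theta'}.$$
Now apply (7). ∎

### A.3. Proof of Theorem 3.4

Write $z_n=\vartheta_n-\vartheta^\star$ and $\gamma=\gamma_{n+1}$, and let $\mathbb E_n$ denote expectation given $X_0,\dots,X_n$. The notation $O_*(a_n)$ means a random sequence which, divided by $a_n$, is bounded in $L^j$ for every finite $j$. The step sizes satisfy
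$$\gamma_n/\gamma=1+1_{\rho=1}\gamma+o(\gamma).$$

We use the following form of Chung's (1954) lemma twice. For nonnegative sequences,
$$
a_{n+1}\le(1-\gamma/4)a_n+\gamma c_n\ \text{ for large }n\quad\Longrightarrow\quad\limsup a_n\le4\limsup c_n. \tag{8}
$$
Indeed, if $c>\limsup c_n$, then $(a_n-4c)_+$ eventually contracts by the factor $1-\gamma/4$ at each step, and $\sum\gamma_n=\infty$.

**Step 1: moment bounds.** Since $\mathbb Ev(X_{n+1})\le\lambda\mathbb Ev(X_n)+b$, the sequence $\mathbb Ev(X_n)$ is bounded. Hence moderate functions and regular families are $O_*(1)$ along the trajectory. By (1), $z_n$ is a deterministic convex combination of $z_0,\Delta(X_1),\dots,\Delta(X_n)$. Therefore
$$z_n=O_*(1),\qquad z_{n+1}-z_n=O_*(\gamma).$$

**Step 2: the mean field points inward.** Write $z=\vartheta-\vartheta^\star=(\theta,\zeta)$. The function $\pi_\theta(\Delta)$ is bounded by Lemma A.1, so the expansion in Lemma 3.2 gives the global bounds
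$$
|\pi_\theta(\Delta)|\le C|\theta|,\qquad|h(\vartheta)-A^\star z|\le C|z|^2. \tag{9}
$$
Multiplying $f$ and $\mu_0$ by a positive constant is a linear change of coordinates that preserves the statement of the theorem. We may thus assume $|\pi_\theta(f)-\mu|\le\frac25|\theta|$. Since $\theta^\top\pi_\theta(s)\le0$,
$$
z^\top h(\vartheta)\le\tfrac25|\theta||\zeta|-|z|^2\le-\tfrac45|z|^2. \tag{10}
$$
So $\vartheta^\star$ is the only zero of $h$. Letting $z\to0$ along rays gives $z^\top A^\star z\le-\frac45|z|^2$, and hence $z^\top Bz\le-\frac3{10}|z|^2$. In particular, $B$ is Hurwitz, and for large $n$,
$$
\|I+\gamma B^\top\|\le1-\gamma/4. \tag{11}
$$

**Step 3: correcting the iterate.** Let $u_\theta$ be given by Lemma A.1 for $\phi=\Delta$, and put
$$
q_\theta=P_\theta u_\theta,\qquad D_{n+1}=u_{\theta_n}(X_{n+1})-q_{\theta_n}(X_n),\qquad y_n=z_n+\gamma_nq_{\theta_n}(X_n).
$$
Then $\mathbb E_nD_{n+1}=0$, $D_{n+1}=O_*(1)$ and $y_n-z_n=O_*(\gamma)$. Substituting $\Delta=\pi_{\theta_n}(\Delta)+u_{\theta_n}-q_{\theta_n}$ into (1) yields
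$$
y_{n+1}=y_n+\gamma\big(h(\vartheta_n)+D_{n+1}\big)+e_{n+1}, \tag{12}
$$
where, by regularity and Step 1,
$$
e_{n+1}=(\gamma-\gamma_n)q_{\theta_n}(X_n)+\gamma(q_{\theta_{n+1}}-q_{\theta_n})(X_{n+1})=O_*(\gamma^{5/3}).
$$

**Step 4: mean-square and almost sure convergence.** By (10), $y_n^\top h(\vartheta_n)\le-\frac45|y_n|^2+O_*(\gamma)$. Also,
$$2y_n^\top e_{n+1}\le\tfrac\gamma{10}|y_n|^2+\tfrac{10}\gamma|e_{n+1}|^2.$$
Squaring (12) therefore gives
$$
|y_{n+1}|^2\le(1-\tfrac32\gamma)|y_n|^2+2\gamma y_n^\top D_{n+1}+O_*(\gamma^2). \tag{13}
$$
Take expectations and divide by $\gamma$. Then $a_n=\mathbb E|y_n|^2/\gamma_n$ satisfies (8) with $c_n$ bounded. Thus $\mathbb E|y_n|^2$ and $\mathbb E|z_n|^2$ are $O(\gamma_n)$.

We now argue in the manner of Robbins and Siegmund (1971). Because $\sum\gamma_n^2<\infty$, the last two terms of (13) have almost surely convergent sums: one is an $L^2$-bounded martingale, and the other converges absolutely. Summing (13) between two large indices gives
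$$\limsup|y_n|^2\le\liminf|y_n|^2\quad\text{a.s.}$$
The right side is zero by Fatou's lemma. Finally, $\sum\mathbb E|y_n-z_n|^2<\infty$, so $z_n\to0$ almost surely.

**Step 5: correcting the covariance.** We have $\mathbb E_n[D_{n+1}D_{n+1}^\top]=\Gamma_{\theta_n}(X_n)$ for the regular family
$$\Gamma_\theta=P_\theta(u_\theta u_\theta^\top)-q_\theta q_\theta^\top.$$
For the stationary chain,
$$
\sum_{k=1}^N\Delta(\tilde X_k)=\sum_{k=1}^N\big(u_0(\tilde X_k)-q_0(\tilde X_{k-1})\big)+q_0(\tilde X_0)-q_0(\tilde X_N).
$$
Orthogonality of martingale increments shows that $\Sigma_\Delta$ exists and equals $\pi(\Gamma_0)$. As $B$ is Hurwitz, (4) has the unique solution $\Sigma_\vartheta=\int_0^\infty e^{tB}\Sigma_\Delta e^{tB^\top}dt\succeq0$.

Lemma A.1 provides a moderate matrix function $K$ with $K-P_0K=\Gamma_0-\Sigma_\Delta$. The regular family $\Gamma_\theta+P_\theta K$ thus equals $\Sigma_\Delta+K$ at $\theta=0$. Consequently,
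$$
\mathbb E_n\big[D_{n+1}D_{n+1}^\top+K(X_{n+1})\big]=\Sigma_\Delta+K(X_n)+O\big(|\theta_n|^{2/3}v(X_n)^{2/3}\big). \tag{14}
$$
The error tends to zero in $L^1$, by Hölder's inequality and Step 4.

**Step 6: central limit theorem.** We adapt the recursion of Fabian (1968). Let $w_n=y_n/\sqrt{\gamma_n}$, which is bounded in $L^2$. By (9) and Step 4, $\mathbb E|h(\vartheta_n)-A^\star y_n|=O(\gamma)$. Dividing (12) by $\sqrt\gamma$ gives
$$
w_{n+1}=(I+\gamma B)w_n+\sqrt\gamma D_{n+1}+\varepsilon_{n+1},\qquad\mathbb E|\varepsilon_{n+1}|=o(\gamma).
$$
Fix $t_0>0$. For $|t|\le t_0$, put $\tilde t=(I+\gamma B^\top)t$ and
$$
\psi_n(t)=\mathbb E\Big[e^{it^\top w_n}\Big(1-\frac{\gamma_n}2t^\top K(X_n)t\Big)\Big],\qquad\psi(t)=e^{-t^\top\Sigma_\vartheta t/2}.
$$
Write $\simeq$ for equality up to $|t|\,o(\gamma)$, uniformly in $|t|\le t_0$. Taylor's formula gives
$$
e^{it^\top w_{n+1}}=e^{i\tilde t^\top w_n}\Big(1+i\sqrt\gamma\,t^\top D_{n+1}-\frac\gamma2(t^\top D_{n+1})^2\Big)+O\big(|t||\varepsilon_{n+1}|+\gamma^{3/2}|t|^3|D_{n+1}|^3\big).
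$$
The term of $\psi_{n+1}$ containing $K$ already carries a factor $\gamma|t|^2$. In that term we may replace $e^{it^\top w_{n+1}}$ by $e^{i\tilde t^\top w_n}$, since their difference is at most $\min\{2,t_0|\sqrt\gamma D_{n+1}+\varepsilon_{n+1}|\}$, which tends to zero in $L^2$. Using $\mathbb E_nD_{n+1}=0$ and then (14),
$$
\begin{aligned}
\psi_{n+1}(t)&\simeq\mathbb E\Big[e^{i\tilde t^\top w_n}\Big(1-\frac\gamma2t^\top\big(D_{n+1}D_{n+1}^\top+K(X_{n+1})\big)t\Big)\Big]\\
&\simeq\mathbb E\Big[e^{i\tilde t^\top w_n}\Big(1-\frac\gamma2t^\top\big(\Sigma_\Delta+K(X_n)\big)t\Big)\Big]\\
&\simeq\Big(1-\frac\gamma2t^\top\Sigma_\Delta t\Big)\psi_n(\tilde t).
\end{aligned}
$$
The last step costs $O(\gamma^2|t|^2)$, because $\tilde t-t=O(\gamma|t|)$ and $\gamma_n-\gamma=O(\gamma^2)$.

The Gaussian function $\psi$ obeys the same recursion. Indeed, (4) gives
$$\tilde t^\top\Sigma_\vartheta\tilde t=t^\top\Sigma_\vartheta t-\gamma t^\top\Sigma_\Delta t+O(\gamma^2|t|^2),$$
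so $\psi(t)\simeq(1-\frac\gamma2t^\top\Sigma_\Delta t)\psi(\tilde t)$. Define
$$\delta_n=\sup_{0<|t|\le t_0}\frac{|\psi_n(t)-\psi(t)|}{|t|},$$
which is finite because $w_n$ and $K(X_n)$ are integrable. For large $n$, the common factor in the two recursions lies in $[0,1]$, and $|\tilde t|\le(1-\gamma/4)|t|$ by (11). Subtracting them yields
$$\delta_{n+1}\le(1-\gamma/4)\delta_n+o(\gamma).$$
By (8), $\delta_n\to0$. Since $t_0$ is arbitrary, $\mathbb Ee^{it^\top w_n}\to\psi(t)$ for every $t$. Lévy's continuity theorem and $w_n-z_n/\sqrt{\gamma_n}=O_*(\sqrt{\gamma_n})$ complete the proof. ∎

### A.4. Proof of Theorem 3.3

**Case 1: (5) holds.** We check Assumption 3 with $r=\infty$ and $v=e^V$. Where $W>b+1$, (2) gives $P_\theta v\le e^{-1}v$. Elsewhere $v$ is bounded, and $e^{bg}\le1+e^bg$ gives $P_\theta v\le e^{-1}v+Cg$.

By (3), we may take $\ell=b_d(1+V)$. Since $P_\theta e^V\ge1$, (2) also gives $W\le V+b$. Thus $s,f,\ell$ are moderate, and Theorem 3.4 applies.

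The remaining cases serve only to remove (5) from the statement.

**Case 2: $\alpha=0$.** There is a single kernel $P$. Put $d_k(x)=\|P^k(x,\cdot)-\pi\|_{\rm TV}\le2$. By geometric ergodicity, $d_k$ decays geometrically in every $L^j(\pi)$, $j<\infty$. Cauchy–Schwarz gives
$$|P^k\phi-\pi(\phi)|^2\le d_k\big(P^k\phi^2+\pi(\phi^2)\big).$$
So for $\phi$ in the algebra $\mathcal L=\bigcap_{j<\infty}L^j(\pi)$, the series $\sum_{k\ge0}(P^k\phi-\pi(\phi))$ converges in every $L^j(\pi)$ and solves Poisson's equation. Moreover, $P\mathcal L\subset\mathcal L$, and $\Delta\in\mathcal L$ by polynomial growth.

If $X_0\sim\pi$, every function in $\mathcal L$ is $O_*(1)$ along the chain. Appendix A.3 then applies with $\mathcal L$ in place of the moderate functions. Nothing depends on $\theta$, so all regularity errors vanish.

For $X_0=x$, couple the chain with a stationary one so that they agree from time $k$ onward with probability at least $1-d_k(x)$. On that event, the difference of their iterates is multiplied between times $k$ and $n$ by
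$$\prod_{j=k+1}^n(1-\gamma_j)\le\frac{k+1}{n+1}=o(\sqrt{\gamma_n}).$$
Letting $n\to\infty$ and then $k\to\infty$ transfers both limits.

**Case 3: $\alpha>0$ and (5) fails.** This case is empty, because Assumptions 1 and 2 are incompatible whenever $\alpha>0$. Jensen's inequality and (2) give $P_\theta V\le V-1+bg$, so
$$0\le V(x)-n+b\sum_{k<n}P_\theta^kg(x).$$
Dividing by $n$ and using ergodicity gives $\pi_\theta(g)\ge1/b$. Hence $\pi_\theta=\pi_\theta R_\theta\ge\nu/b$ for every $\theta$, and
$$
\frac1b\le\int\sqrt{\pi_\theta\pi_{-\theta}}=(Z_\theta Z_{-\theta})^{-1/2}\le Z_\theta^{-1/2},
$$
where $Z_{-\theta}\ge1$ by Jensen's inequality. Thus $Z_\theta$ is bounded. However, $s$ has mean zero and is not almost everywhere zero, so $\pi(\theta^\top s<0)>0$ for some $\theta$. Then $Z_{k\theta}\to\infty$ as $k\to\infty$, a contradiction. ∎

## B. Proof of Proposition 3.6

### B.1. Bounded Trajectories and Finite Spaces

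The path laws of the clipped and unclipped algorithms agree on $E_r=\{\sup_n|\theta_n|\le r\}$. Theorem 3.4 therefore gives almost sure convergence on $\bigcup_{r\in\mathbb N}E_r$. The probabilities of any event under the two laws differ by at most $\mathbb P(E_r^c)$. If this tends to zero, the CLT transfers, since its covariance does not depend on $r$. This proves part 1.

For part 2, note that Assumption 1 enters Theorem 3.4 only through Lemma 3.2, whose proof applies on a finite space when $\pi(s)=0$. By (1), $|\theta_n|\le r:=1+|\theta_0|+\max|s|$, so clipping at $r$ has no effect. On this ball, the entries of $R_\theta$ are positive and continuous, hence bounded below. Assumption 3 holds with $v=1$, uniform $\nu$, and constant $g$ and $\ell$. ∎

### B.2. A Divergent Example

Take $\pi=\mathcal N(0,1)$, $f(x)=x$, $\alpha=7$ and $\rho=1$. Then $s(x)=-x$ and $\pi_\theta=\mathcal N(7\theta,1)$. We use an over-relaxed update of the type introduced by Adler (1981). Draw $L$ uniformly from $[1+|\theta|,2+|\theta|]$, put $c=1-1/L$, and move from $x$ to
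$$X'=7\theta-c(x-7\theta)+\sqrt{1-c^2}\,\xi,$$
where $\xi$ is an independent standard normal variable. This kernel preserves $\pi_\theta$.

**Step 1: the local hypotheses hold.** For $|\theta|\le r$, the coefficient $c\ge0$ stays bounded away from 1. Let $V=x^2/4$. A Gaussian integral gives
$$
\mathbb E\big[e^{V(X')}\mid c\big]\le\sqrt2\exp\frac{(7(1+c)\theta-cx)^2}{2(1+c^2)}\le e^{V(x)-2\delta x^2+C},
$$
with $\delta>0$ and $C$ depending only on $r$. The transition densities are bounded below on compact sets. So (2) and (5) hold with $W=1+\delta x^2$ and $g$ a small multiple of the indicator of a large interval. This drift and one-step minorization also give geometric ergodicity.

Changing $\theta$ to $\theta'$ changes the law of $L$ by $O(|\theta-\theta'|)$ in total variation. For fixed $c$, it shifts a Gaussian whose variance is bounded below by $O(|\theta-\theta'|)$. This gives (3) on the ball. By the computation in Case 1 of A.4, Assumption 3 holds for every finite $r$.

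**Step 2: the history diverges.** Start from $X_0=1$ and $\theta_0=-1$. Put
$$\sigma_n=(-1)^n\sum_{k=0}^nX_k=(-1)^{n+1}(n+1)\theta_n,\qquad\sigma_{-1}=0.$$
Since $(-1)^nX_n=\sigma_n+\sigma_{n-1}$, the update with coefficient $c$ and noise $\xi_{n+1}$ gives
$$
\sigma_{n+1}\ge c\,\sigma_{n-1}+\Big(\frac{7(1+c)}{n+1}-(1-c)\Big)\sigma_n-|\xi_{n+1}|.
$$
The event $\{|\xi_n|\le n\text{ for all }n\ge1\}$ has positive probability. We claim that $\sigma_n\ge(n+1)^2$ on this event. The claim holds for $n=-1,0$. If it holds at $n-1$ and $n$, then $|\theta_n|\ge n+1$, so $1-c\le1/(n+1)$ and
$$\sigma_{n+1}\ge(n^2-n)+6(n+1)-(n+1)\ge(n+2)^2.$$
Hence, with positive probability, $|\theta_n|\ge n+1$ for all $n$. ∎
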